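# A Short Packing Proof of the Worst Case Guarantee for Anytime Coalition Structure Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for a good partition of agents into coalitions must usually stop long before it has seen every partition. For games with nonnegative coalition values, Sandholm, Larson, Andersson, Shehory and Tohmé gave an anytime search and bounded its ratio to the optimum after each completed level. Their analysis uses a pairing lemma, a transformation of a worst case game, and a division into cases. Can the same bound be obtained directly?

This paper obtains it by packing the coalitions of an optimal structure into groups and looking at the two smallest groups. The argument needs no auxiliary result and gives one formula for both cases. A single example shows that the bound is tight after every level but the last, where the search is exhaustive and the bound is not tight.

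## Introduction

Agents that can work in teams must decide which teams to form. The number of possible divisions grows so fast that one wants to evaluate only some of them, and still know how much value can have been lost.

(Sandholm et al. 1998) showed how to do this when coalition values are nonnegative. With $a$ agents, their algorithm first evaluates the partitions into one or two coalitions. It then evaluates those into $a$ coalitions, into $a-1$ coalitions, and so on down to three. Their main theorem, Theorem 4 both there and here, gives the guarantee at each stage of this descent.

This paper gives a short, self-contained proof of that theorem, with the exact bound for every number of agents and every stage. Grouping the coalitions of an optimal structure is a known technique (Dang & Jennings 2004; Rahwan, Michalak, & Jennings 2011). The contribution here is a grouping rule for which the exact bound follows from a single count. The four companion theorems of the 1998 paper are also proved, under their original numbers. The two tightness theorems each need one boundary case excluded, which is pointed out where it occurs.

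## The model and its search graph

Let $A$ be a set of $a$ agents. A *coalition* is a nonempty set $S\subseteq A$, and it has a value $v_S$. As in the normalized games of (Sandholm et al. 1998), **all values satisfy $v_S\ge 0$**. Nothing else is assumed about them.

A *coalition structure* $CS$ is a partition of $A$ into coalitions. Its value is $V(CS)=\sum_{S\in CS}v_S$, and $CS^*$ denotes a structure of maximum value. The structures are the *nodes* of the search graph. *Level* $i$ consists of the nodes with exactly $i$ coalitions, so level 1 is the bottom and level $a$ is the top.

A search visits a set $N$ of $n$ nodes and returns a best one, $CS_N^*$. It *establishes the bound* $k$ if
$$V(CS^*)\le k\,V(CS_N^*)$$
in every game. The bound is *tight* if equality holds in some game with $V(CS^*)>0$.

Call a set $G$ of coalitions *seen* if $G\subseteq CS$ for some $CS\in N$. Because values are nonnegative,
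$$\sum_{S\in G}v_S\le V(CS_N^*)\qquad\text{whenever $G$ is seen.}\tag{1}$$
Once levels 1 and 2 have been searched, every single coalition $S$ is seen, either in $\{S,A\setminus S\}$ or in $\{A\}$.

## The least search that gives a bound

This section treats the first phase of the algorithm. The proof of the main theorem does not depend on it. The arguments for the bound in Theorem 1 and for Theorem 2 are those of (Sandholm et al. 1998).

**Theorem 1.** *Levels 1 and 2 contain $2^{a-1}$ nodes, and searching them establishes the bound $a$.*

**Proof.** Fix an agent. The nodes on these levels correspond one to one to the $2^{a-1}$ coalitions containing that agent. For the bound, apply (1) to each of the at most $a$ coalitions of $CS^*$. $\square$

**Theorem 2.** *For $a\ge3$, this bound is tight.*

**Proof.** Give value 1 to the singletons and 0 to all other coalitions. The top node has value $a$. Since $a\ge3$, a node on level 1 or 2 contains at most one singleton, so $V(CS_N^*)=1$. $\square$

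For $a=2$ the two levels are the whole graph, and the bound 2 is not tight.

**Theorem 3.** *A search that establishes a finite bound with at most $2^{a-1}$ nodes visits exactly the nodes of levels 1 and 2.*

**Proof.** Every coalition $S$ must occur in a visited node. Otherwise $v_S$, and with it $V(CS^*)$, could be raised without limit and without changing anything the search observes.

Each agent belongs to $2^{a-1}$ coalitions, and each node contains exactly one of them. Hence $n=2^{a-1}$, and none of these coalitions occurs twice. The agent was arbitrary, so every coalition occurs exactly once, and
$$\sum_{CS\in N}|CS|=2^a-1=2n-1.$$
The node $\{A\}$ contributes 1 to this sum. Each of the other $n-1$ nodes contributes at least 2, and therefore exactly 2. So $N$ lies within levels 1 and 2, and by Theorem 1 it fills them. $\square$

## The bound after further search

The following algorithm is due to (Sandholm et al. 1998).

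---

**Algorithm 1**

1. Visit every node on levels 1 and 2.
2. While time remains, visit levels $a,a-1,\dots,3$ in that order.
3. Output a visited node of greatest value.

---

Suppose that step 2 has just completed level $l$, where $3\le l\le a$. Then $N$ consists of the nodes with at most two or at least $l$ coalitions. Put
$$h=\left\lfloor\frac{a-l}{2}\right\rfloor+2=\left\lceil\frac{a-l+3}{2}\right\rceil .$$

**Theorem 4 (main theorem).** *Let $3\le l\le a$. On completing level $l$, Algorithm 1 has established, for games with nonnegative values, the bound*
$$k=2+\left\lfloor\frac{l-3}{h}\right\rfloor .$$
*This number equals $\lceil a/h\rceil$ if $a\equiv h-1 \pmod h$ and $a\equiv l\pmod 2$, and it equals $\lfloor a/h\rfloor$ otherwise.*

**Proof.** Put each coalition of $CS^*$ in a group of its own. As long as some two groups together hold at most $a-l+2$ agents, combine them into one group. (A group is a set of coalitions. The coalitions themselves are never merged.) Let $g$ be the number of groups when this stops.

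*Every group is seen.* A group of one coalition is seen on level 1 or 2. Any other group has at least two coalitions and leaves out at least $l-2$ agents. Adding those agents as singletons gives a node on level $l$ or higher. Summing (1) over the groups gives $V(CS^*)\le g\,V(CS_N^*)$.

*There are at most $k$ groups.* Since $k\ge2$, assume $g\ge2$. The two groups with the fewest agents were not combined, so together they hold at least $a-l+3$ agents. The larger of the two therefore holds at least $h$. The other $g-2$ groups then hold at least $h$ agents each, and at most $l-3$ in total. Thus $(g-2)h\le l-3$, that is, $g\le k$. This proves the bound.

It remains to rewrite $k$. Let $\varepsilon=1$ if $a\equiv l\pmod 2$, and $\varepsilon=0$ otherwise. Then
$$2h-\varepsilon=a-l+3,\qquad\text{so}\qquad k=\left\lfloor\frac{a+\varepsilon}{h}\right\rfloor.\tag{2}$$
This is $\lfloor a/h\rfloor$ unless $\varepsilon=1$ and $h$ divides $a+1$. In that event it is $(a+1)/h=\lceil a/h\rceil$, because $h\ge2$. $\square$

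The worst case games of (Sandholm et al. 1998) can now be treated in one piece.

**Theorem 5.** *For $4\le l\le a$, the bound of Theorem 4 is tight.*

**Proof.** By (2), $kh-\varepsilon\le a$. So we can choose $k$ disjoint coalitions, one of size $h-\varepsilon\ge1$ and the rest of size $h$. Give them value 1, and give all other coalitions value 0. Then $V(CS^*)=k$.

Consider a node containing two chosen coalitions. These cover at least $2h-\varepsilon=a-l+3$ agents, so the node has at most $2+(l-3)=l-1$ coalitions. They do not cover all of $A$: if $k\ge3$ they miss a third chosen coalition, and if $k=2$ they cover exactly $a-l+3<a$ agents. So the node lies on one of the levels $3,\dots,l-1$ and has not been visited. Each chosen coalition is seen on its own, so $V(CS_N^*)=1$. $\square$

The 1998 statement of Theorem 5 has no restriction on $l$, but $l=3$ must be excluded. There the formula gives $k=2$, while the search is complete and the true ratio is 1. The exact worst case ratio is therefore $2+\lfloor(l-3)/h\rfloor$ for $l\ge4$, and 1 for $l=3$. In particular, visiting the top node lowers the bound from $a$ to $\lceil a/2\rceil$.

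For an example of the grouping, take $a=10$ and $l=8$, so that $h=k=3$. Two groups may be combined when together they hold at most four agents. If $CS^*$ has coalitions of sizes $5,2,1,1,1$, one possible outcome is the three groups $(5)$, $(2,1,1)$ and $(1)$. The first and last are seen on level 2, and the middle one is seen on level 9.

### Comparison to the original proof

The proof in (Sandholm et al. 1998) has three stages.

1. A lemma, with two parity cases, determines which coalition sizes have been seen together with size $h$.
2. A worst case game is reduced to one in which the best visited node is worth no more than a single coalition of $CS^*$.
3. That game is replaced by one with equal values on coalitions of nearly equal size, separately for each branch of the formula.

The proof above uses none of these stages. It handles an arbitrary game without altering it, and the values enter only through (1). Padding with singletons replaces the pairing lemma. Parity appears only after the bound has been proved, to translate it into the original notation. The delicate claim in stage 2, that some worst case has this special form, is no longer an ingredient. For $l\ge4$ it follows from Theorem 4 and the game built for Theorem 5.

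## Related research on guarantees from partial search

(Sandholm et al. 1998) is the source of the search graph, the algorithm, the five theorems and the worst case games. (Sandholm et al. 1999) is its journal version, and (Rahwan et al. 2015) survey the later work.

(Dang & Jennings 2004) is the closest precedent that I know for the method. They also split an optimal structure into large coalitions and groups of small ones, each of which occurs in a visited node. Their algorithm visits different nodes, and their bounds have the form $2q-1$ for an integer parameter $q$, so their result does not state the bound of Theorem 4.

(Rahwan, Michalak, & Jennings 2011) study the smallest searches that establish a prescribed bound. They use in general form the principle that splitting every structure into at most $k$ seen groups establishes the bound $k$. To apply that principle to Algorithm 1, one still has to construct and count the groups, which is what the proof of Theorem 4 does.

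(Rahwan et al. 2009, Section 2.1.2), in reviewing Theorem 3, say that a minimal search shows each coalition exactly once and that only the bottom two levels do so. The proof given here follows that outline and supplies the two counts.

The observation that all bins but one are more than half full when no two can be combined is standard in bin packing; see, for example, (Johnson 1974). The proof of Theorem 4 uses it while retaining the joint size of the two smallest groups, which makes the rounding exact.

The step by step comparison above is with the 1998 text. My accounts of the 2004 and 2011 papers rest partly on recollection, and I have not rechecked their proofs or those of the journal version. I know of no earlier derivation of the exact bound by this argument.

## Conclusions

For nonnegative coalition values, the guarantee of Algorithm 1 follows from two facts. After level $l$, the search has seen every single coalition and every set of disjoint coalitions covering at most $a-l+2$ agents. Combining groups up to that size, in any order, leaves at most $2+\lfloor(l-3)/h\rfloor$ of them. This count is the bound of Sandholm et al., and it is the exact worst case ratio after each level $l\ge4$.
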